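\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inter}{int}

\title{MAC finds the exact global minimum in a single run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MAC method of Nagy, Kidane, Tur\'anyi and T\'oth samples new points using the weighted mean and covariance matrix of all earlier points. Its convergence was stated, without a rate, in a triple limit of the step number $n$, the sample size parameter $N$ and the inverse temperature parameter $\gamma$. Here $N$ and $\gamma$ are kept fixed. With probability at least $1-Ce^{-cN}$, the run is proven to converge to the exact global minimum point, with error $O(1/\gamma_n)$ in the objective function, where $\gamma_n$ is the current inverse temperature. For the schedule proposed with the method this rate is geometric. Away from its unique minimum point the objective function need only be continuous. For normal sampling and a smooth non-degenerate minimum, the result holds for every starting point, every initial covariance matrix and every $\gamma>0$. Bounded sampling distributions and non-smooth minima are covered for large $\gamma$. The exponential failure probability and the logarithmic sample size condition are both shown to be of the right order.
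\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems of science and engineering call for the minimum of a function that has many local minima, is expensive to evaluate, and comes without derivatives. A large family of stochastic methods treats such problems by sampling from a distribution that is repeatedly fitted to the good points. MAC \citep{mac}, which was motivated by parameter estimation in chemical kinetics, is a particularly simple member of this family. It gives every point evaluated so far the weight $e^{-\gamma_nQ}$, where $Q$ is the objective function, and draws the next batch with the resulting mean and covariance matrix. It has no importance correction, no lower bound on the covariance, and no restarts.

The convergence theorem of \citet{mac} assumes a sampling distribution supported in a ball of radius less than $1/2$. It states that the mean tends to the minimum point as $(n,N,\gamma)\to\infty$ with $Ne^{-\gamma}\to0$. In this limit the first batch already locates the minimum, so two questions remain:
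\begin{itemize}
\item[(i)] does a single run, with $N$ and $\gamma$ fixed, converge to the exact minimum point?
\item[(ii)] how fast does it converge, and how many new points does a step need?
\end{itemize}

Several related methods have been analyzed. Consensus based sampling \citep{cbs} contains a memoryless version of MAC. Its convergence as an optimizer is proved there in the mean-field limit, for quadratic functions and for a class of one-dimensional convex functions. Model-based annealing random search reuses past information and converges globally with a constant sample size \citep{mars}. Closest to MAC is the method of \citet{liso}, which averages all past points with importance weights and does not shrink its sampling distribution. Its mean squared error bound is $O(n^{-4/(d+2)})$ after $n$ evaluations. Global results with an externally prescribed noise level are given by \citet{fornasier} and \citet{yi}. \citet{gissler} proves geometric convergence with high probability for an evolution strategy without covariance adaptation, started near a local minimum. As in that work, we compare a rescaled run with a quadratic model. Nearly exponential rates in the number of evaluations are known for deterministic partitioning methods \citep{bartlett}. We know of no earlier rate for MAC.

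In the present work both questions are answered. Theorem \ref{thm:main} gives exact global convergence of a single run, with a rate. The main difficulty is to exclude a premature collapse of the covariance matrix over infinitely many steps. Theorem \ref{thm:sharp} shows in what sense the result is optimal.

Section \ref{subsec:algo} recalls the algorithm, and Section \ref{subsec:results} contains the results and their proofs. They are applied to concrete schedules and test functions in Section \ref{sec:benchmark}. Section \ref{sec:summary} lists what remains open.

\section{Main concepts}\label{sec:main}

We first fix the algorithm and the notation, and then turn to convergence.

\subsection{The algorithm}\label{subsec:algo}

Let $Q$ be a \emph{continuous} function on a \emph{convex, compact} set $\Dc\subset\R^d$, with a unique global minimum point $x_*$. We put $Q=+\infty$ outside $\Dc$, so that points falling outside get zero weight. The \emph{ambient distribution} $\nu$ has density $f$. It is called \emph{standard} if it has mean $0$ and covariance matrix $I$.

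A \emph{schedule} consists of positive integers $\tilde m_1,\tilde m_2,\dots$ and numbers $1=\tilde\gamma_0=\tilde\gamma_1\le\tilde\gamma_2\le\dots$ tending to infinity. For $N\in\mathbb Z^+$ and $\gamma>0$ let
\[
\tilde\alpha_n=\tilde m_1+\dots+\tilde m_n,\qquad \alpha_n=N\tilde\alpha_n,\qquad\gamma_n=\gamma\tilde\gamma_n .
\]
Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$. The algorithm is the following.
\begin{enumerate}
\item Choose $u_0\in\Dc$ and a positive definite matrix $U_0$.
\item For $n=1,2,\dots$:
\begin{enumerate}[i.]
\item draw \emph{batch} $n$, that is, $p_i=u_{n-1}+U_{n-1}\xi_i$ for $\alpha_{n-1}<i\le\alpha_n$;
\item form the probability measure $\pi_n\propto\sum_{i\le\alpha_n}e^{-\gamma_nQ(p_i)}\delta_{p_i}$;
\item let $u_n$ be the mean of $\pi_n$, and $U_n$ the symmetric square root of its covariance matrix.
\end{enumerate}
\end{enumerate}
We omit the stopping rule. As long as no point has fallen in $\Dc$, we keep $(u_n,U_n)=(u_0,U_0)$. By convexity, $u_n\in\Dc$.

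\begin{remark}
We do not use the theorem of \citet{mac}. Its support condition excludes standard distributions, for which $\E|\xi_1|^2=d$. Moreover, its proof uses $p_i=u_{n-1}+U_{n-1}\xi_i$ for all $i\le\alpha_n$, whereas the algorithm gives this identity only for the latest batch. Our proofs treat the old points as they are.
\end{remark}

\subsection{Results}\label{subsec:results}

We use the following conditions on $Q$ and on the initial values.
\begin{itemize}
\item[(G)] The point $x_*$ is interior to $\Dc$. There are an invertible matrix $L$ and numbers $\sigma_1,\dots,\sigma_d,c_1,c_2>0$ such that, with $h(y)=\sum_k|y_k|^{\sigma_k}$,
\[
c_1h(Lx)\le Q(x_*+x)-Q(x_*)\le c_2h(Lx)\quad\text{for small }x .
\]
We put $\kappa=\sum_k1/\sigma_k$ and $A_n=\diag(\gamma_n^{1/\sigma_k})L$.
\item[(H)] The point $x_*$ is interior to $\Dc$, and $Q(x_*+x)-Q(x_*)=\frac12x^\T Hx+o(|x|^2)$ with $H\succ0$. In this special case of (G) we take $\sigma_k=2$ and $L=H^{1/2}$, so $\kappa=d/2$.
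\item[(I)] The density $f$ is bounded, and is continuous and positive at $U_0^{-1}(x_*-u_0)$.
\end{itemize}
The number of points that matter at step $n$ will turn out to be of order $Nv_n$, where
\[
v_n=\sum_{j=1}^n\tilde m_j\,(\tilde\gamma_{j-1}/\tilde\gamma_n)^{\kappa}.
\]
The conditions on the schedule are:
\begin{itemize}
\item[(V)] $\liminf_n v_n/\log n>0$.
\item[(S)] There are $\rho>1$ and $\delta>0$ such that, for all large $n$, the terms of $v_n$ with $\tilde\gamma_n\ge\rho\tilde\gamma_{j-1}$ add up to at least $2\delta v_n$.
\end{itemize}
Geometric and polynomial examples are given in Section \ref{sec:benchmark}.

\begin{thm}\label{thm:main}
Assume (G), (I), (V) and one of the following.
\begin{enumerate}[(a)]
\item Conditions (H) and (S) hold, $\nu$ is standard, and $f(x)=\phi(|x|^2)$ with $\phi$ non-increasing and log-concave. (This includes the normal distribution and the uniform distribution on the ball of radius $\sqrt{d+2}$.)
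\item Either $f$ is continuous and positive on $\R^d$, or it is so near the origin and
\[
\lim_{x\to0}\frac{Q(x_*+x)-Q(x_*)}{Q(x_*-x)-Q(x_*)}=1 .
\]
In addition, $\tilde\gamma_{n+1}\ge\rho_*\tilde\gamma_n$ for $n\ge1$, where $\rho_*$ is a sufficiently large constant depending only on $Q$ and $\nu$.
\end{enumerate}
Then there is $\gamma_*<\infty$ with the following property. For every $\gamma>\gamma_*$ there are $c,C,K>0$ such that, for every $N$, with probability at least $1-Ce^{-cN}$,
\begin{equation}\label{eq:main}
|A_n(u_n-x_*)|\le K,\quad K^{-1}I\preceq A_nU_n^2A_n^\T\preceq KI,\quad Q(u_n)-Q(x_*)\le\frac K{\gamma_n}
\end{equation}
hold for all $n\ge1$ simultaneously. Furthermore:
\begin{enumerate}[(c)]
\item[(c)] In case (a), suppose that $\nu$ is normal, the remainder in (H) is $O(|x|^{2+\beta})$ for some $\beta>0$, and $\log\tilde\alpha_n=O(\log\tilde\gamma_n)$ as $n\to\infty$. Then one can take $\gamma_*=0$.
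\end{enumerate}
\end{thm}

For normal $\nu$, condition (I) holds for all $u_0$ and $U_0$. The proof constructs a convex set of rescaled moments that the expected update maps strictly into itself. We show that the noiseless iteration enters this set, and that the random iteration follows it there and stays.

\paragraph{Rescaled states.}
Let $x_*=0$ and $Q(0)=0$. By compactness, (G) holds on all of $\Dc$ after changing $c_1,c_2$. At step $n$ we use the variable $y=A_nx$ and put $W_n(y)=\gamma_nQ(A_n^{-1}y)$. Then
\begin{equation}\label{eq:W}
W_n\ge c_1h\ \text{ on }\R^d,\qquad W_n\le c_2h\ \text{ on }A_n\Dc .
\end{equation}
As $\gamma_n\to\infty$, the sets $A_n\Dc$ exhaust $\R^d$, and under (H) we have $W_n(y)\to|y|^2/2$. Let $G_n$ be the probability measure with density proportional to $e^{-W_n}$.

The \emph{state} of a probability measure $\mu$ is $[\mu]=(\int y\,d\mu,\int yy^\T d\mu)$. For a state we write $a$ for the mean, $S$ for the covariance matrix, and $M=(a^\T S^{-1}a)^{1/2}$. A mixture with weights $w_j$ satisfies
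\begin{equation}\label{eq:mix}
S\succeq\sum_jw_jS_j,\qquad M^2\le\sum_jw_jM_j^2 .
\end{equation}
The second inequality follows from the first and from $M^2=\sup_x(2x^\T a-x^\T Sx)$. Hence the sets
\[
\Theta(\lambda,\eps,\Lambda)=\{S\succeq\lambda I,\ M\le\eps,\ |a|^2+\Tr S\le\Lambda\}
\]
are convex and compact. Let $\theta_n$ be the state with $a=A_nu_n$ and $S=A_nU_n^2A_n^\T$.

The \emph{age} of batch $j$ at step $n$ is $t=t_j=\gamma_n/\gamma_{j-1}\ge1$. Let $a,S,M$ belong to $\theta_{j-1}$, with $S\succ0$. The matrix $B=A_{j-1}U_{j-1}$ satisfies $BB^\T=S$ and $|B^{-1}a|=M$. Given the earlier batches, a point of batch $j$ has, in the variable $y=A_nx$, the density
\begin{equation}\label{eq:q}
q(y)=t^{-\kappa}(\det S)^{-1/2}f\big(B^{-1}(E_ty-a)\big),\qquad E_t=\diag(t^{-1/\sigma_k}).
\end{equation}
We call $z=\int qe^{-W_n}\le1$ the \emph{mass} of the batch, and $qe^{-W_n}/z$ its \emph{tilt}. Under (H), the \emph{model} mass and tilt are defined with $|y|^2/2$ in place of $W_n$.

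The \emph{predicted state} $\hat\theta_n$ is the state of the mixture of the tilts of batches $1,\dots,n$, with weights proportional to $\tilde m_jz_j$. It is a function of $\theta_0,\dots,\theta_{n-1}$. Iterating these functions from $\bar\theta_0=\theta_0$ gives the deterministic \emph{mean-field states} $\bar\theta_n$, which do not depend on $N$. They are well defined because the first batch has positive mass. Their covariance matrices are positive definite because tilts have densities.

\begin{lem}\label{lem:flat}
Let $\theta_{j-1}$ range over a compact set of states with $S\succ0$. Suppose that $f$ is continuous and positive on a neighborhood of the ball $\{|x|\le\max M\}$. Then, uniformly over this set and over all large $\gamma_n$:
\begin{enumerate}[(i)]
\item $q\le Ct^{-\kappa}$ and $z\ge ct^{-\kappa}$;
\item the state of the tilt is $[G_n]+o(1)$ as $t\to\infty$;
\item under (H), the states of the tilt and of the model tilt differ by $o(1)$ as $\gamma_n\to\infty$, uniformly in $t\ge1$.
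\end{enumerate}
For the first batch, condition (I) suffices. Then (i) holds with constants depending on $\gamma$, while (ii) and (iii) hold as $\gamma_n\to\infty$, uniformly in $\gamma$.
\end{lem}

\begin{proof}
The last factor in \eqref{eq:q} is bounded above, and is bounded away from zero for $y$ in a fixed small ball. As $t\to\infty$, it tends to $f(-B^{-1}a)\ge c$, uniformly in the state, in $B$, and in bounded $y$. All three claims follow from \eqref{eq:W} and dominated convergence. For the first batch the factor is $f(U_0^{-1}(A_n^{-1}y-u_0))$, and the same argument applies as $\gamma_n\to\infty$.
\end{proof}

The next two lemmas handle batches of every age in case (a).

\begin{lem}\label{lem:radial}
Let $\nu$ be as in (a), and let $g_1,\dots,g_d>0$. Under the probability density proportional to $f(x)\exp(-\frac12\sum_lg_lx_l^2)$,
\[
\frac1{1+g_k}\le\E x_k^2\le\frac1{g_k}\qquad(1\le k\le d).
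\]
\end{lem}

\begin{proof}
Let $x'$ collect the coordinates other than $x_k$, and put
\[
\omega(x')=\exp\Big(-\frac12\sum_{l\ne k}g_lx_l^2\Big),\qquad F(s)=\int\phi(s+|x'|^2)\,\omega(x')\,dx' .
\]
The marginal density of $x_k$ is proportional to $F(x_k^2)e^{-gx_k^2/2}$ with $g=g_k$. Write $V(g)$ for its second moment, for any $g\ge0$. Since $F$ is non-increasing, $V(g)\le1/g$.

We claim that $V(0)\ge1$. For $d=1$ equality holds. Otherwise, condition on $r=|x'|$ under $\nu$, so that $x_k$ and $x'$ become independent. For $r_1<r_2$, log-concavity makes $\phi(s+r_2^2)/\phi(s+r_1^2)$ non-increasing in $s$. Thus $\E_\nu[x_k^2\mid r]$ is non-increasing in $r$, and so is $\E_\nu[\omega\mid r]$. Chebyshev's association inequality gives $\E_\nu[x_k^2\omega]\ge\E_\nu\omega$, which is the claim.

The integrand defining $F$ is jointly log-concave in $(s,x')$. Marginals of log-concave functions are log-concave \citep{prekopa}, so $F$ is log-concave. Let $\psi$ be the density of $s=x_k^2$, and $\psi_0$ the density of $V(g)$ times the square of a standard normal variable. They have equal means, and $\psi/\psi_0$ is log-concave. So $\psi\ge\psi_0$ on an interval with endpoints $s_1\le s_2$, and $\psi\le\psi_0$ outside it. If $s_2=\infty$, then $(s-s_1)(\psi-\psi_0)$ is non-negative with zero integral, so $\psi=\psi_0$. Otherwise $\int(s-s_1)(s-s_2)(\psi-\psi_0)\le0$. In both cases $\E s^2\le3V^2$. Therefore $V'=-\frac12\operatorname{Var}s\ge-V^2$, and $1/V(g)\le1/V(0)+g\le1+g$.
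\end{proof}

In case (a), fix $r_0>0$ such that $\phi$ is positive and Lipschitz on $[0,4r_0^2]$. This is possible because $\log\phi$ is concave and non-increasing.

\begin{lem}\label{lem:tilt}
In case (a), let $0<\lambda<1$ and $\eta>0$. There is $\eps\in(0,r_0]$ such that, for every $t\ge1$ and every state in $\Theta(\lambda,\eps,d+1)$, the model tilt (marked by primes) satisfies
\[
S'\succeq\Big(\frac{t\lambda}{1+t\lambda}-\eta\Big)I,\qquad M'^2\le\frac{M^2}{1+\lambda/2},\qquad|a'|^2+\Tr S'\le d+\eta .
\]
\end{lem}

\begin{proof}
First consider large $t$, with the state in $\Theta(\lambda,r_0,d+1)$. Put $e=S^{-1/2}a$ and $x=(tS)^{-1/2}y$. The model tilt has density proportional to $f(x-e)\exp(-|y|^2/2)$, and the integral of this function is bounded below. As in Lemma \ref{lem:flat}, $a'\to0$ and $S'\to I$ uniformly as $t\to\infty$. Since $f$ is even, symmetrization gives
\[
|a'|\le C\int|y|\,|f(x-e)-f(x+e)|\exp(-|y|^2/2)\,dy .
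\]
For $|x|\le r_0$, the difference is at most $C|x||e|\le CM|y|/\sqrt t$. For $|x|>r_0$ we have $|y|>r_0\sqrt{\lambda t}$. As $f$ is unimodal on lines,
\[
\int|f(x-e)-f(x+e)|\,dx\le4|e|\int_{e^\perp}f\le CM,
\]
so this second region contributes at most $CMt^{d/2}\exp(-ct)$. Thus $|a'|\le CM/\sqrt t$. All three claims follow for $t\ge t_0$, where $t_0$ does not depend on $\eps$.

Now let $1\le t\le t_0$. Use an orthonormal eigenbasis of $tS$, with eigenvalues $g_k\ge t\lambda$, and put $b=\sqrt t\,a$. Then $M^2=\sum_kb_k^2/g_k$. For $b=0$ the model tilt is centered. By Lemma \ref{lem:radial}, its covariance matrix is $\Sigma=\diag(\Sigma_k)$ with $g_k/(1+g_k)\le\Sigma_k\le1$. For general $b$, the model tilt is obtained by reweighting this centered measure with $\exp(-b^\T y)$ and then translating by $b$. The parameters range over a compact set, so Taylor's formula gives, uniformly,
\[
a'=(I-\Sigma)b+O(M^2),\qquad S'=\Sigma+O(M).
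\]
Consequently
\[
M'^2=\sum_kb_k^2\frac{(1-\Sigma_k)^2}{\Sigma_k}+O(M^3)\le\sum_k\frac{b_k^2}{g_k(1+g_k)}+O(M^3)\le\frac{M^2}{1+\lambda}+O(M^3).
\]
The claims follow for small $\eps$.
\end{proof}

We can now construct the invariant set.

\begin{lem}\label{lem:trap}
In cases (a) and (b) there are convex compact sets $\Theta'\subset\inter\Theta$, with $\Theta$ as in Lemma \ref{lem:flat}, a number $\Gamma$, and integers $n_*(k)>k$ for $k\ge1$, all independent of $\gamma$ and $N$, such that for $\gamma_n\ge\Gamma$:
\begin{enumerate}[(i)]
\item $[G_n]\in\Theta'$;
\item if $n\ge n_*(k)$ and $\theta_k,\dots,\theta_{n-1}\in\Theta$, then the mixture of the tilts of batches $k+1,\dots,n$, with weights proportional to $\tilde m_jz_j$, has its state in $\Theta'$.
\end{enumerate}
In case (b), $n_*(k)=k+1$. In case (a), $n_*(k)$ depends only on the schedule and $d$, and $\Theta=\Theta(\lambda,\eps,d+1)$, where $\lambda$ may be chosen arbitrarily small.
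\end{lem}

\begin{proof}
\emph{Case (b).} By \eqref{eq:W}, $[G_n]\in\Theta(\lambda_0,\eps_0,\Lambda_0)$ for suitable constants and all large $\gamma_n$. Under the second alternative of (b), $W_n(y)-W_n(-y)\to0$ for each $y$. The mean of $G_n$ then tends to zero, and $\eps_0$ may be taken arbitrarily small. So under either alternative we may assume that $f$ is continuous and positive on $\{|x|<4\eps_0\}$. Take $\Theta'=\Theta(\lambda_0/2,2\eps_0,2\Lambda_0)$ and $\Theta=\Theta(\lambda_0/3,3\eps_0,3\Lambda_0)$. By Lemma \ref{lem:flat}(ii), there is $\rho_*$ such that every batch of age at least $\rho_*$ drawn from a state in $\Theta$ has its tilt in $\Theta'$. Convexity gives (ii).

\emph{Case (a).} Let $M\le r_0$ and $S\preceq(d+1)I$. The event $|\xi+B^{-1}a|\le r_0/\sqrt t$ has probability at least $ct^{-d/2}$, and on it $|y|\le r_0\sqrt{d+1}$. Hence $z\ge c_0t^{-d/2}$ for large $\gamma_n$, with $c_0$ \emph{independent of} $\lambda$.

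Call a batch \emph{old} if its age is at least $\rho$. Since $v_n\to\infty$, condition (S) gives $n_*(k)$ such that, for $n\ge n_*(k)$, the old batches with $j>k$ contribute at least $\delta v_n$ to $v_n$. The batches that are not old satisfy $\sum\tilde m_jz_j\le\rho^{d/2}v_n$. So the old batches have total weight at least $w=c_0\delta/(c_0\delta+\rho^{d/2})$ in the mixture.

Take any $\lambda$ so small that
\begin{equation}\label{eq:gain}
\lambda_+:=\lambda\,\frac{1+w(\rho-1)}{1+\rho\lambda}>\lambda .
\end{equation}
The weighted average of $t_j\lambda/(1+t_j\lambda)$ is at least $\lambda_+$, and $\lambda_+<1$. Choose $\eta<\frac14\min(\lambda,\lambda_+-\lambda)$ and the corresponding $\eps$ of Lemma \ref{lem:tilt}. Put $\Theta=\Theta(\lambda,\eps,d+1)$ and
\[
\Theta'=\Theta\big(\lambda_+-2\eta,\ \eps(1+\lambda/4)^{-1/2},\ d+2\eta\big).
\]
Lemma \ref{lem:tilt}, Lemma \ref{lem:flat}(iii) and \eqref{eq:mix} give (ii) for large $\Gamma$. Claim (i) holds because $[G_n]$ tends to the state with $a=0$ and $S=I$.
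\end{proof}

For small $\gamma$ the iteration may first contract around a wrong local minimum. The next lemma shows that the retained points always repair this in the mean-field iteration. For normal $\nu$, completing the square \citep[cf.][Eq.~(2.7)]{cbs} shows that the model tilt has $S'=tS(I+tS)^{-1}$ and $a'=\sqrt t(I+tS)^{-1}a$. Therefore
\begin{equation}\label{eq:gauss}
S'\preceq I,\qquad|a'|^2\le M'^2\le\frac{M^2}{1+t\lambda_{\min}(S)},
\end{equation}
and the model mass is at least $\det(I+tS)^{-1/2}e^{-M^2/2}$.

\begin{lem}\label{lem:global}
In case (c), for every $\gamma>0$, the mean-field states satisfy
\[
\inf_n\lambda_{\min}(\bar S_n)>0,\qquad\bar M_n\to0,\qquad\limsup_n\,(|\bar a_n|^2+\Tr\bar S_n)\le d .
\]
\end{lem}

\begin{proof}
Constants may depend on $\gamma$. Let $\mu_n$ be the sum over $j\le n$ of $\tilde m_j$ times the mean-field sampling law of batch $j$, in the variable $x$. Put
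\[
Q_0(x)=\tfrac12x^\T Hx,\quad Z_n(g)=\int e^{-gQ_0}d\mu_n,\quad l_n=1+\log\tilde\gamma_n,\quad\eps_n=\gamma_n^{-\beta/3},
\]
with $Z_0=0$. For $n\ge1$ and $g\ge\gamma$, the first batch and the assumption on $\tilde\alpha_n$ give
\begin{equation}\label{eq:Z}
cg^{-d/2}\le Z_n(g)\le\tilde\alpha_n\le e^{Cl_n}.
\end{equation}

\emph{Comparison with the model.} For large $n$, uniformly over affine functions $\ell$,
\begin{equation}\label{eq:compare}
\int\ell^2e^{-\gamma_nQ}d\mu_n=(1+O(\eps_n))\int\ell^2e^{-\gamma_nQ_0}d\mu_n .
\end{equation}
Indeed, normalize $\ell=\ell_0+\ell_1^\T y$ by $\ell_0^2+|\ell_1|^2=1$. The first batch contributes at least $c\gamma_n^{-d/2}$ to the integral on the right. On $\{|y|^2\le C_1l_n\}$ the two exponents differ by $O(\gamma_n^{-\beta/2}l_n^{1+\beta/2})=O(\eps_n)$. By \eqref{eq:W}, the complement contributes at most $C\tilde\alpha_ne^{-cC_1l_n}$ to either integral. This is $O(\eps_n\gamma_n^{-d/2})$ if $C_1$ is large.

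For any probability measure $\mu$ with $S\succ0$,
\[
x^\T Sx=\min_{s\in\R}\int(s+x^\T y)^2d\mu,\qquad1+M^2=\max_{\ell\ne0}\frac{\ell(0)^2}{\int\ell^2d\mu}.
\]
Write $\lambda_n=\lambda_{\min}(\bar S_n)$, and let $w_j=(Z_j(\gamma_n)-Z_{j-1}(\gamma_n))/Z_n(\gamma_n)$ be the model weights at step $n$. From \eqref{eq:compare}, \eqref{eq:mix} and \eqref{eq:gauss} we obtain, for large $n$,
\begin{align}
1+\bar M_n^2&\le(1+C\eps_n)\sum_{j=1}^nw_j\Big(1+\frac{\bar M_{j-1}^2}{1+t_j\lambda_{j-1}}\Big),\label{eq:recM}\\
\lambda_n&\ge(1-C\eps_n)\sum_{j=1}^nw_j\frac{t_j\lambda_{j-1}}{1+t_j\lambda_{j-1}},\label{eq:recl}\\
|\bar a_n|^2+\Tr\bar S_n&\le(1+C\eps_n)\Big(d+\max_{j\le n}\frac{\bar M_{j-1}^2}{1+t_j\lambda_{j-1}}\Big).\label{eq:rec2}
\end{align}

\emph{Boundedness of $\bar M_n$.} The $\eps_n$ need not be summable, so we measure time by a different clock. For $j\ge1$ and $g\ge\gamma_j$, Jensen's inequality and \eqref{eq:Z} give
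\[
-\frac{d\log Z_j(g)}{d\log g}=\frac{\int gQ_0\,e^{-gQ_0}d\mu_j}{Z_j(g)}\le\log\frac{\tilde\alpha_j}{Z_j(g)}\le C\big(1+\log(g/\gamma)\big).
\]
Put $\tau_0=1$ and $\tau_n=\log Z_n(\gamma_n)+C_2l_n^2$. If $C_2$ is large, then $2\le\tau_n\le Cl_n^2$ for $n\ge1$, and integration of the last display gives
\[
\tau_n-\tau_j\ge\log\frac{Z_n(\gamma_n)}{Z_j(\gamma_n)}\ge0\qquad(1\le j\le n).
\]
The indices $j$ with $Z_{j-1}(\gamma_n)\le Z_n(\gamma_n)/2$ carry total weight at least $1/2$, and they satisfy $\tau_{j-1}\le\tau_n-\log2$. Hence
\[
\sum_jw_j\Big(2-\frac1{\tau_{j-1}}\Big)\le2-\frac1{\tau_n}-\frac{\log2}{2\tau_n^2}.
\]
Since $\eps_n\tau_n^2\to0$, induction in \eqref{eq:recM} yields $1+\bar M_n^2\le C_3(2-1/\tau_n)$ for all $n$, where $C_3$ covers finitely many initial terms. So $\bar M_n$ is bounded, and by \eqref{eq:rec2} so is $\bar S_n$.

\emph{Conclusion.} The model masses now lie in $[ct_j^{-d/2},1]$. As in Lemma \ref{lem:trap}, the old batches have total weight at least some $w>0$ for large $n$. For all small $\lambda$, the ratio $\lambda_+/\lambda$ in \eqref{eq:gain} exceeds a constant greater than $1$. By \eqref{eq:recl}, the bound $\min_{j<n}\lambda_j\ge\lambda$ then implies $\lambda_n\ge\lambda$, for all $n$ beyond a threshold independent of $\lambda$. Taking $\lambda$ below the finitely many earlier values gives $\inf_n\lambda_n\ge\lambda$.

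The age of each fixed batch tends to infinity. So \eqref{eq:recM} gives
\[
\limsup\bar M_n^2\le(1+\lambda)^{-1}\limsup\bar M_n^2,
\]
that is, $\bar M_n\to0$. The last claim follows from \eqref{eq:rec2}.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:main})]
Given $\Theta'$ and $\Theta$ from Lemma \ref{lem:trap}, let $\eta_0>0$ be such that the $3\eta_0$-neighborhood of $\Theta'$ lies in $\Theta$.

\emph{Step 1: the mean-field states.} We show that, for a suitable choice of $\Theta$,
\begin{equation}\label{eq:enter}
\bar\theta_n\in\inter\Theta\qquad\text{for all }n\ge k,
\end{equation}
with $k=1$ in cases (a) and (b) when $\gamma$ is large, and with some $k$ in case (c) for every $\gamma$. In case (c) this follows from Lemma \ref{lem:global}, by choosing $\lambda<\inf_n\lambda_{\min}(\bar S_n)$ in Lemma \ref{lem:trap}.

In case (a), for each fixed $n\ge1$ and $\gamma\to\infty$,
\[
\bar M_n\to0,\qquad\liminf\lambda_{\min}(\bar S_n)\ge1/n,\qquad\limsup\,(|\bar a_n|^2+\Tr\bar S_n)\le d .
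\]
For $n=1$ this is Lemma \ref{lem:flat}. The induction step follows from \eqref{eq:mix} and Lemmas \ref{lem:flat} and \ref{lem:tilt}, on letting $\lambda\uparrow1/n$ and $\eta\downarrow0$. Now choose $\lambda<1/n_*(1)$ in Lemma \ref{lem:trap}. For large $\gamma$, \eqref{eq:enter} holds for $1\le n<n_*(1)$. In case (b) this range is empty.

In both cases, for large $\gamma$ we have $\gamma_n\ge\Gamma$, and the tilt of the first batch is within $\eta_0$ of $\Theta'$, for all $n\ge1$. By induction, Lemma \ref{lem:trap}(ii) and convexity put $\bar\theta_n$ within $\eta_0$ of $\Theta'$ for every $n\ge n_*(1)$. This proves \eqref{eq:enter}.

\emph{Step 2: late steps.} From now on $\gamma$ is fixed. Put $\Theta_n=\Theta$ for $n\ge k$. For $1\le n<k$, which occurs only for normal $\nu$, let $\Theta_n$ be a compact neighborhood of $\bar\theta_n$ on which $S\succ0$. Define
\[
\zeta=\inf\{n\ge1:\theta_n\notin\Theta_n\}.
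\]
Apply Lemma \ref{lem:flat}(ii) to batches $1,\dots,k$, and Lemma \ref{lem:trap} to the others. We obtain $n_1\ge k$, independent of $N$, such that for $n>n_1$, on $\{\zeta\ge n\}$, the predicted state $\hat\theta_n$ is within $\eta_0$ of $\Theta'$ and Lemma \ref{lem:flat}(i) holds for all $n$ batches.

Let $\psi_n(y)=(1,y,yy^\T)e^{-W_n(y)}$ and $\Psi_n=\sum_{i\le\alpha_n}\psi_n(A_np_i)$. Let $\hat\Psi_n$ be the sum of the conditional expectations of these terms, each given the preceding points. Division by the first coordinate turns $\Psi_n$ into $\theta_n$ and $\hat\Psi_n$ into $\hat\theta_n$.

By \eqref{eq:W}, $|\psi_n|\le C$ and $\int|\psi_n|^2\le C$. Fix $n>n_1$, and keep in $\Psi_n-\hat\Psi_n$ only the batches $j\le\zeta$. Each coordinate is then the final value of a martingale with bounded increments. By Lemma \ref{lem:flat}(i), its conditional variances add up to at most $CNv_n$.

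Freedman's inequality \citep{freedman} states that a martingale started at $0$, with increments bounded by $b$ and total conditional variance at most $V$, ends outside $(-s,s)$ with probability at most $2\exp(-s^2/(2V+2bs))$. Hence, for $0<\eta\le1$,
\begin{equation}\label{eq:dev}
\Pb\big(\zeta\ge n,\ |\Psi_n-\hat\Psi_n|>\eta Nv_n\big)\le Ce^{-c\eta^2Nv_n}.
\end{equation}
On $\{\zeta\ge n\}$, the first coordinate of $\hat\Psi_n$ is at least $cNv_n$, and $\hat\theta_n$ is bounded. For a small fixed $\eta$, a deviation of at most $\eta Nv_n$ therefore gives $|\theta_n-\hat\theta_n|\le\eta_0$, and so $\theta_n\in\Theta$. By (V), for large $N$,
\[
\Pb(n_1<\zeta<\infty)\le C\sum_{n>n_1}e^{-cNv_n}\le C\sum_{n\ge2}n^{-c'N}\le Ce^{-c''N}.
\]

\emph{Step 3: early steps.} For each $\eta>0$, the same inequality gives $|\Psi_n-\hat\Psi_n|\le\eta N$ for all $n\le n_1$, with probability at least $1-Ce^{-c(\eta)N}$. The density of $u+U\xi_1$ depends continuously in $L^1$ on $(u,U)$ when $U\succ0$. Thus, near the mean-field values, $\hat\Psi_n/N$ is a continuous function of $\theta_1,\dots,\theta_{n-1}$. This function does not depend on $N$, and its first coordinate is positive. By induction over $n\le n_1$, for small $\eta$ each $\theta_n$ is as close to $\bar\theta_n\in\inter\Theta_n$ as we wish. So $\Pb(\zeta\le n_1)\le Ce^{-cN}$.

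Altogether $\Pb(\zeta<\infty)\le Ce^{-cN}$, for all $N$ after enlarging $C$. On $\{\zeta=\infty\}$ all states lie in a fixed compact set with $S\succ0$. This gives the first two bounds of \eqref{eq:main}. The third follows from $\gamma_nQ(u_n)\le c_2h(A_nu_n)$.
\end{proof}

The method also learns the inverse Hessian, a property proved by \citet{akimoto} for a natural gradient method on quadratic functions.

\begin{cor}\label{cor:hess}
In case (a) or (c), let $\nu$ be normal and $v_n/\log n\to\infty$. Then, with probability at least $1-Ce^{-cN}$, we have \eqref{eq:main} together with
\[
\sqrt{\gamma_n}\,(u_n-x_*)\to0,\qquad\frac{d\,U_n^2}{\Tr(HU_n^2)}\to H^{-1}.
\]
\end{cor}

\begin{proof}
Work on $\{\zeta=\infty\}$, where $S_n\succeq\lambda I$ for all $n$ and some $\lambda>0$. The bounds \eqref{eq:dev} are summable for every $\eta$, so $\theta_n-\hat\theta_n\to0$ almost surely. By Lemma \ref{lem:flat}(iii), $\theta_n$ is within $o(1)$ of a mixture of model tilts. Then \eqref{eq:mix} and \eqref{eq:gauss} give
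\[
M_n^2\le o(1)+\max_{j\le n}\frac{M_{j-1}^2}{1+t_j\lambda},
\]
and $M_n\to0$ as in Lemma \ref{lem:global}. The means of all model tilts thus tend to zero uniformly, so $S_n=\sum_jw_jS_j'+o(1)$.

Put $\chi=\lambda_{\max}/\lambda_{\min}-1$. Then $\chi(S')=\chi(S)/(1+t\lambda_{\max}(S))$ and $\chi(\sum_jw_jS'_j)\le\max_j\chi(S'_j)$. So $\chi(S_n)$ obeys the same recursion as $M_n^2$, and tends to zero. Since $S_n=\gamma_nH^{1/2}U_n^2H^{1/2}$, the claims follow.
\end{proof}

Next we show that $\log n$ in (V) cannot be replaced by anything of smaller order, and that the failure probability cannot be removed.

\begin{thm}\label{thm:sharp}
\begin{enumerate}[(i)]
\item Assume (H). Let $\nu$ be standard, with bounded density and finite fourth moments. If $v_n=o(\log n)$, then for every $N$ and $\gamma$, almost surely there is no $K$ for which \eqref{eq:main} holds for all $n$.
\item Let $\nu$ have bounded support, and let $\log\tilde\alpha_n=O(\tilde\gamma_n)$. Suppose that $Q$ has a strict local minimum point $x_0\ne x_*$ that lies in $\inter\Dc$ and in the support of $p_1$. Then for every large $\gamma$ there is $C$ such that $\Pb(u_n\not\to x_*)\ge e^{-CN}$ for all $N$.
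\end{enumerate}
\end{thm}

\begin{proof}[Proof (Theorem \ref{thm:sharp})]
(i) Let $x_*=0$ and fix an integer $K$. Let $\zeta$ be the first $n\ge0$ at which one of
\[
\gamma_n(|u_n|^2+\Tr U_n^2)\le K,\qquad\gamma_nU_n^2\succeq K^{-1}I
\]
fails. It suffices to prove that $\zeta<\infty$ almost surely. For large $n$ the first inequality excludes the default value $(u_0,U_0)$, so that $|u_n|^2+\Tr U_n^2=\int|x|^2d\pi_n$.

Put $n_k=k^2$ and $\Bc_k=\{|x|^2\le K/\gamma_{n_k}\}$. Call batch $j$ \emph{active} if $j\le\zeta$. Given the past, a point $p$ of an active batch $j$ falls in $\Bc_k$ with probability at most $Cs_j$, where $s_j=(\gamma_{j-1}/\gamma_{n_k})^{d/2}$.

Suppose in addition that $j$ is large and that all earlier points avoid $\Bc_k$. Since $\nu$ is standard, $\E|p|^2=\int|x|^2d\pi_{j-1}>K/\gamma_{n_k}$, conditionally on the past. The variable $X=|p|^2-\E|p|^2$ is a nonzero centered polynomial of degree at most two in $\xi$. On the finite-dimensional space of such polynomials the $L^1(\nu)$ and $L^2(\nu)$ norms are equivalent, so
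\[
\Pb(X>0)\ge\frac{(\E|X|)^2}{4\E X^2}\ge c .
\]
Hence $p$ avoids $\Bc_k$ with conditional probability at least $\max(c,1-Cs_j)\ge e^{-C's_j}$.

Let $F_k$ be the event that all active batches $j\le n_k$ avoid $\Bc_k$. Let $F_k'$ be the event that all active batches $j\le n_{k-1}$ avoid $\Bc_k$. On $F'_k$, the probability of $F_k$ given the first $n_{k-1}$ batches is at least $\exp(-C'Nv_{n_k})=k^{-o(1)}$. Next, $v_{n+l}\ge l(\gamma_n/\gamma_{n+l})^{d/2}$. Using this on two consecutive intervals of lengths $k-1$ and $k$, we get
\[
1-\Pb(F_k')\le CNv_{n_{k-1}}(\gamma_{n_{k-1}}/\gamma_{n_k})^{d/2}=O(k^{-2}\log^3k).
\]
So, almost surely, $F'_k$ holds for all large $k$, and the conditional probabilities of the $F_k$ have infinite sum. By L\'evy's conditional Borel--Cantelli lemma, $F_k$ occurs infinitely often. For large $k$, on $F_k\cap\{\zeta=\infty\}$ we would have $\gamma_{n_k}\int|x|^2d\pi_{n_k}>K$, which contradicts $\zeta=\infty$.

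(ii) Let $\nu$ be supported in $\{|x|\le R\}$. Choose a closed ball $\Bc\subset\Dc\setminus\{x_*\}$, with center $x_0$ and radius $r$, on which $x_0$ is the only minimum point. Put $r'=r/(2+2R)$. Take $\eta>0$ such that $Q\ge Q(x_0)+2\eta$ on $\Bc\cap\{|x-x_0|\ge r'\}$.

With probability at least $e^{-CN}$, the first batch lies in $\Bc\cap\{Q<Q(x_0)+\eta\}$. On this event, if the first $n$ batches lie in $\Bc$, then
\[
\pi_n(|x-x_0|\ge r')\le\tilde\alpha_ne^{-\eta\gamma_n}\le(r'/r)^2,
\]
provided $\gamma$ exceeds a constant independent of $n$. Thus $|u_n-x_0|^2+\Tr U_n^2\le2r'^2$, and the next batch lies within $\sqrt2(1+R)r'<r$ of $x_0$. By induction, $u_n\in\Bc$ for all $n\ge1$.
\end{proof}

Finally, we record what holds without any growth condition on $Q$. For schedules with $\log\tilde\alpha_n=o(\tilde\gamma_n)$, it gives the conclusion of \citet{mac} without their support condition and without any relation between $N$ and $\gamma$.

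\begin{prop}\label{prop:cont}
Suppose that $p_1$ falls in each relative neighborhood of $x_*$ in $\Dc$ with positive probability, and that $\log\tilde\alpha_n=o(\tilde\gamma_n)$. Then, almost surely, $u_n\to x_*$ and $U_n\to0$ as $(n,N)\to\infty$, uniformly over $\gamma$ bounded away from zero.
\end{prop}

\begin{proof}
Fix a rational $\eta>0$. By the strong law of large numbers, for all large $N$ at least $c(\eta)N$ points of the first batch have $Q\le Q(x_*)+\eta$. Then
\[
\pi_n\big(Q>Q(x_*)+2\eta\big)\le\tilde\alpha_ne^{-\eta\gamma_n}/c(\eta)\to0 .
\]
As $\Dc$ is compact and $x_*$ is unique, $\pi_n$ converges to $\delta_{x_*}$ together with its moments.
\end{proof}

\section{Benchmarking}\label{sec:benchmark}

We check the hypotheses on schedules and test functions, including those of \citet{mac}. No numerical experiment is involved.

\subsection{Setup for benchmarking}

In the following table $\rho>1$ and $b>0$ are arbitrary. All four schedules satisfy (V), (S) and the schedule condition of (c). The last column is the bound on $Q(u_n)-Q(x_*)$ in cases (a) and (c).
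\begin{center}
\begin{tabular}{llll}
$\tilde m_n$&$\tilde\gamma_n$&order of $v_n$&error\\\hline
$n$&$2.8^{n-1}$&$n$&$O(2.8^{-n})$\\
$\lceil\log(n+1)\rceil$&$\rho^{n-1}$&$\log n$&$O(\rho^{-n})$\\
$1$&$e^{(n-1)/\log(n+2)}$&$\log n$&$O(e^{-n/\log(n+2)})$\\
$1$&$n^b$&$n$&$O(n^{-b})$
\end{tabular}
\end{center}
The first row is the schedule proposed with the method. Corollary \ref{cor:hess} applies to it, and (c) allows the small initial inverse temperature used there.

With the second row, accuracy $\eps$ is reached with probability $1-\eta$ after $O(\log\frac1\eps)$ iterations and
\[
O\Big(\log\frac1\eta\,\log\frac1\eps\,\log\log\frac1\eps\Big)
\]
evaluations of $Q$. By Theorem \ref{thm:sharp}(i), the bounds \eqref{eq:main} fail almost surely if the batch sizes in this row are reduced to $o(\log n)$.

\subsection{Benchmark results}

The Sphere, Rastrigin, Zakharov and Rosenbrock functions are smooth. Each has a unique global minimum point, interior to its usual domain. Their quadratic parts at that point are, respectively,
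\begin{gather*}
|x|^2,\qquad(1+20\pi^2)|x|^2,\qquad|x|^2+\Big(\sum_k\tfrac k2x_k\Big)^2,\\
\sum_{k<d}\big(100(x_{k+1}-2x_k)^2+x_k^2\big).
\end{gather*}
These are positive definite, so cases (a) and (c) apply. The Ackley function is even, and equals $4|x|/\sqrt d+O(|x|^2)$ near its minimum. It falls under case (b), with $\sigma_k=1$. The Cross-in-tray function has several global minimum points and is not covered.

Condition (H) implies the symmetry condition of (b). So case (b) also covers ambient distributions of small support, such as the uniform distribution on a ball of radius less than $1/2$.

\section{Summary and outlook}\label{sec:summary}

With fixed parameters and with high probability, MAC converges to the exact global minimum point as fast as its temperature decreases. For standard distributions and a non-degenerate minimum, order $\log n$ effective points per step is the threshold for the bounds \eqref{eq:main}. In general the failure probability is exponentially small in $N$ and no smaller.

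Some questions remain. Our constants are not explicit and may grow at least exponentially with the dimension, so the theorem does not certify any particular small $N$. Theorem \ref{thm:sharp}(i) excludes the bounds \eqref{eq:main}, but not convergence in some other manner. The statement for every $\gamma>0$ is proved only for normal sampling. Minima on the boundary of $\Dc$ are covered only by Proposition \ref{prop:cont}, without a rate.

\end{document}
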